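# Learning the Covariance of Arbitrary Bounded Statistics Across Many Weak Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-analyses of A/B tests can remove correlated sampling noise from the covariance of two differences in means. We ask whether this is possible for any two bounded statistics, such as launch decisions, with no restriction on smoothness, outcome distribution or dimension. We observe $K$ i.i.d. experiments with $n$ i.i.d. units each. The target is the covariance that the statistics would have on independent replications.

Without further assumptions, and for statistics that each read $r>n/2$ units, the worst-case identification error vanishes if and only if $n-r\gg\sqrt n$. If $r/n\to p\in(1/2,1)$, $n\gg\log K$, and the statistics can be rerun $K^{o(1)}$ times per experiment, the minimax error is $K^{-\alpha+o(1)}$, with $\alpha=\frac1\pi\arcsin\frac{1-p}{3p-1}$.

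Weak experiments allow more. Suppose that no metric moves by more than $B$ standard errors, that A/A units can be sampled, and that $n\ge\max\{B^2,\log K\}$. Then the covariance of statistics that read all $n$ units can be estimated at rate $K^{-1/2+o(1)}$ when $B=o(\log^{1/2}K)$, and consistently when $B=o(\log^{3/2}K)$. The latter condition is necessary for estimators limited to $O(\log K)$ reruns per experiment.

## 1 Introduction

Experimenters commonly judge a proxy metric by how often it leads to the same launch decision as the long-term outcome [20]. When both decisions are computed from the same users, they can agree far more often than chance even if no treatment has any effect. The informative quantity is how often they would agree on independent replications of an experiment. But experiments are rarely run twice.

Bibaut, Chou, Ejdemyr and Kallus [3] solve this problem for differences in means. They recover the covariance of true treatment effects by jackknifing, or by subtracting a noise covariance learned from the wider user base. Both corrections rely on linearity, whereas a real analysis pipeline trims outliers, fits models, tests significance and checks guardrails. Splitting each experiment in two [9] handles any pipeline, but only describes its behavior at half the sample size.

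Our first question is how far beyond one half we can go with no assumptions. For bounded statistics of $r$ units, the worst-case identification error vanishes exactly when $n-r\gg\sqrt n$ (Theorem 1). At full size it does not vanish, and even the average return of a launch rule can be undetermined to the order of a standard error. We also find the exact minimax exponent in $K$ when $r/n\to p\in(1/2,1)$, $n\gg\log K$, and the pipeline can be rerun $K^{o(1)}$ times per experiment (Theorem 2).

Our second question is whether weakness removes the obstruction at full size. It does, provided that we can sample A/A units and $n\ge\max\{B^2,\log K\}$. Here $B$ bounds the effect on every metric, in standard errors.

If $B=o(\log^{1/2}K)$, the mean of any bounded statistic of a fixed number of replications can be estimated at a nearly parametric rate. For general statistics of two replications, every estimator fails once $B$ is a large multiple of $\log^{1/2}K$ (Theorem 3). Covariances remain learnable much longer. Our main result, Theorem 4, shows that their minimax error is, up to constant factors,

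$$
\exp\left(-\Theta\left(\min\left\{\log K,\ \frac{\log^{3/2}K}{B}\right\}\right)\right)
$$

among estimators with $O(\log K)$ reruns per experiment. Four reruns attain it.

These results add to the literature on many weak experiments. Nonparametric jackknife methods [4, 21] allow nonlinear functions of a unit, but their statistics are still averages over units. Chou et al. [8] estimate the returns of decision rules by cross-validation, with exact unbiasedness under Poisson sample sizes. Chen et al. [7] estimate returns from Gaussian summaries. In both papers, one of the two statistics is linear. In the resampling literature, the jackknife is conservative for general statistics [11], and its delete-$d$ version is consistent under approximate linearity [19]. The usual unbiased variance estimators require a kernel that reads at most half the sample [22]; see [2] for a related impossibility result. To our knowledge, the thresholds and rates above are new.

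We borrow several ideas. Degrading data and then extrapolating is the principle of SIMEX [10], recently applied to A/B tests in [14]. Our use of complex analysis follows work on Littlewood-type problems [6] and population recovery [17]. Treating an algorithm as a black box follows [15].

We proceed in four steps:

- Section 2 defines the data, the covariance parameter and the class of estimators.
- Section 3 determines what infinitely many experiments identify.
- Section 4 develops an extrapolation lemma and the matching hard instances.
- Section 5 gives three estimators and their lower bounds.

## 2 Statistical Setup and Notation

### 2.1 Data

Each unit produces a record in a measurable space $\mathcal O$. For example, a record may be $(A,S,Y)$, with treatment arm $A$, short-term outcomes $S$ and long-term outcome $Y$. Experiment $t=1,\dots,K$ has its own record distribution $P_t$, and we observe $n$ independent records from it. The $P_t$ are drawn independently from an unknown and unrestricted law $\Pi$.

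Throughout, $K\ge3$ and $L=\log K$. The letters $c,C$ denote positive absolute constants whose values may change.

Theorems 3 and 4 use one more assumption. Under it, $\Pi$ is the law of a pair $(P_t,R_t)$.

**Assumption 1 (Weak experiments with reference units).** For each experiment we can draw fresh independent records from a reference distribution $R_t$. For a known $B>0$, almost surely $n\,\chi^2(R_t\,\|\,P_t)\le B^2$.

The natural reference is an A/A test: take an untreated user from the same population and attach a random arm label. Access to such users is the analogue of the known noise covariance in [3]. Since

$$
\sqrt{n\chi^2(R\|P)}=\sup_g\frac{|E_Pg-E_Rg|}{\mathrm{sd}_P(g)/\sqrt n},
$$

the assumption says that no metric computed from the record moves by more than $B$ standard errors. It is a version, for all metrics at once, of the bounded signal-to-noise condition in [13].

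### 2.2 Covariance of Two Statistics

Let $a:\mathcal O^r\to[-1,1]$ and $b:\mathcal O^s\to[-1,1]$ be measurable, with $1\le s\le r\le n$. Write $\tau_a(P)=\int a\,dP^{\otimes r}$, and similarly for $b$. Our parameter is

$$
\Lambda=\mathrm{Cov}_\Pi\big(\tau_a(P),\tau_b(P)\big)=\psi-E_\Pi\tau_a\,E_\Pi\tau_b,
\qquad \psi=E_\Pi[\tau_a(P)\tau_b(P)].
$$

Three cases motivate it, up to rescaling.

- If $a$ and $b$ are differences in means of bounded metrics, $\Lambda$ is the population version of an entry of the matrix in [3].
- If $a$ is a launch indicator and $b=2(2A-1)Y$, then $\psi$ is the average return of the launch rule.
- If $a$ and $b$ are decisions coded as $\pm1$, then $(1+\psi)/2$ is the probability that they agree on independent replications. With $a=b$, this is the replication rate.

The product $E_\Pi\tau_a\,E_\Pi\tau_b$ is identified. Evaluating each statistic once per experiment estimates it with root mean squared error (RMSE) at most $2/\sqrt K$. For upper bounds it therefore suffices to estimate $\psi$.

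### 2.3 Estimators and Their Risk

A *$Q$-rerun estimator* sees all records, but has access to $a$ and $b$ only through at most $Q$ evaluations per experiment. Each input is assembled from that experiment's records and, under Assumption 1, its reference records. Inputs may be chosen randomly and adaptively.

The *minimax risk* is the smallest achievable worst-case RMSE for $\Lambda$ over $(a,b,\Pi)$, maximized over $\mathcal O$. Our upper bounds hold for every $\mathcal O$, and our lower bounds use finite $\mathcal O$.

The minimax risk is always at least $c/\sqrt K$. To see this, let $P=R$ be a point mass at $1$, $-1$ or $0$, with probabilities $q/2$, $q/2$ and $1-q$. Let both statistics return their first record. Then $\Lambda=q$ is a Bernoulli parameter.

Our estimators share one form. Consider a family of designs indexed by $x$. Design $x$ produces, from one experiment, an output with mean $\Phi(x)$ and second moment at most one. Given a signed measure $\mu$ with total variation $\|\mu\|$, draw a design from $|\mu|/\|\mu\|$ for each experiment. Multiply its output by $\|\mu\|$ and by the sign of $\mu$ at that design, and average over experiments. This *$\mu$-estimator* has

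$$
\text{mean }\int\Phi\,d\mu\qquad\text{and standard deviation at most }\|\mu\|/\sqrt K. \tag{1}
$$

## 3 Overlapping Samples and Relationship to Identification

### 3.1 The Overlap Curve

The naive estimator gives $a$ and $b$ the same records, while $\psi$ corresponds to giving them disjoint records. We first describe what happens in between.

**Lemma 1.**

(i) *Give $a$ and $b$ subsets of an i.i.d. sample from $P\sim\Pi$ that have exactly $j$ records in common, each subset in an independent random order. Then*

$$
E[ab]=\sum_{d=0}^s c_d\binom jd\Big/\sqrt{\binom rd\binom sd},
$$

*where the $c_d$ do not depend on $j$, $c_0=\psi$, and $\sum_d|c_d|\le1$.*

(ii) *Let $r=s$. Independently at each input position, give $a$ and $b$ the same record with probability $\rho$, and independent records otherwise. Then $E[ab]$ is a polynomial in $\rho$ that equals $\psi$ at zero and has modulus at most one on the complex unit disc.*

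*Proof.* Fix $P$, and let $a=\sum_Ua_U$ and $b=\sum_Ub_U$ be the orthogonal Hoeffding decompositions over sets $U$ of positions [11, 12]. In (ii), $E[ab\mid P]=\sum_U\rho^{|U|}\langle a_U,b_U\rangle$. The absolute values of the inner products sum to at most one by Cauchy–Schwarz.

In (i), random ordering replaces $a$ and $b$ by their symmetrizations. The components of order $d$ then have common kernels $a_d$ and $b_d$, with $\sum_d\binom rd\|a_d\|^2\le1$ and $\sum_d\binom sd\|b_d\|^2\le1$. Also $E[ab\mid P]=\sum_d\binom jd\langle a_d,b_d\rangle$. Apply Cauchy–Schwarz again. In both parts, average over $P$. ∎

We will use two standard facts. First, Parseval's identity and Cauchy–Schwarz show that a function $f(z)=\sum_df_dz^d$ analytic in the unit disc satisfies

$$
\|f\|_1:=\sum_d|f_d|\le|f(0)|+2\sup_{|z|<1}|f'(z)|. \tag{2}
$$

Second, centered jointly Gaussian variables with correlation $\rho$ satisfy Sheppard's formula,

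$$
E[\operatorname{sign}\xi\,\operatorname{sign}\zeta]=\tfrac2\pi\arcsin\rho. \tag{3}
$$

### 3.2 What Infinitely Many Experiments Determine

Let $\Delta(n,r,s)$ be the supremum of $|\Lambda(\Pi)-\Lambda(\Pi')|$ over all $\mathcal O,a,b$ and all pairs $\Pi,\Pi'$ that give the same law to the $n$ records of an experiment. There is no limit on computation here. If $r+s\le n$, splitting shows that $\Delta=0$.

**Theorem 1.** *Suppose $r+s>n$. Put $\ell=n-r$, $k=n+1-s$, and $z_i=(s-i)/\sqrt{rs}$. Then*

$$
\frac{c\prod_{i=0}^{\ell}z_i}{1+\sum_{i=0}^{\ell}(1-z_i^2)}\ \le\ \Delta(n,r,s)\ \le\ 2\gamma,
\qquad
\gamma^2=\frac{\binom rk}{\binom{n+1}k}\le e^{-k(\ell+1)/(n+1)}.
$$

*In particular, as $n\to\infty$, $\Delta(n,r,r)\to0$ if and only if $(n-r)/\sqrt n\to\infty$. Also, $\Delta(n,n,s)$ is of order $\sqrt{s/n}$.*

*Proof of the upper bound.* One experiment supplies the overlaps $j=s-i$ for $i=0,\dots,\ell$. For $0\le d\le s$, the ratio $\binom{s-i}d/\binom sd=\binom{s-d}i/\binom si$ is a polynomial of degree $i$ in $d$. By Lemma 1(i), for every polynomial $p$ of degree at most $\ell$, the data therefore identify

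$$
\sum_{d=0}^sc_d\,\beta_d\,p(d),
\qquad\text{where}\quad
\beta_d^2=\frac{\binom sd}{\binom rd}=\frac{\binom{r-d}{r-s}}{\binom rs}.
$$

It suffices to find $p$ for which $e_d=\mathbf 1\{d=0\}-\beta_dp(d)$ satisfies $\sum_de_d^2=\gamma^2$. The identified quantity is then within $\gamma$ of $c_0=\psi$.

We use a Rodrigues-type formula. The polynomial

$$
V(x)=\binom{x+\ell}{\ell}\binom{r-x}{k}
$$

has degree $\ell+k$ and vanishes at $-\ell,\dots,-1$ and at $s-\ell,\dots,r$. On the integers, let $v(x)=V(x)\mathbf 1\{0\le x<s-\ell\}$. With $\nabla v(x)=v(x)-v(x-1)$, set

$$
u_d=\nabla^{\ell+1}v(d)\Big/\binom{n+1}k .
$$

Then $u$ is supported on $\{0,\dots,s\}$ and $u_0=\gamma^2$. Summation by parts gives $\sum_du_dp(d)=0$ whenever $\deg p\le\ell$.

Now $v=V$ on $\{-\ell,\dots,r\}$, and $V(-\ell-1)=(-1)^\ell\binom{n+1}k$. Hence, for $0\le d\le s$,

$$
u_d=\mathbf 1\{d=0\}+\nabla^{\ell+1}V(d)\Big/\binom{n+1}k.
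$$

The polynomial $\nabla^{\ell+1}V$ has degree at most $k-1=r-s+\ell$ and vanishes at $s+1,\dots,r$. It is thus divisible by $\binom{r-x}{r-s}$, so $u_d=\mathbf 1\{d=0\}-\beta_d^2p(d)$ for some $p$ of degree at most $\ell$. For this $p$ we have $\beta_de_d=u_d$, and

$$
\sum_de_d^2=e_0-\sum_du_dp(d)=\gamma^2 .
$$

The exponential bound follows from $\gamma^2\le(r/(n+1))^k$.

*Proof of the lower bound.* Let

$$
f(z)=(1-z)^2\prod_{i:\,z_i<1}\frac{z_i-z}{1-z_iz}.
$$

This function vanishes at every $z_i$, and $f(0)=\prod_iz_i$. On the disc, each factor in the product has modulus at most one, and $|1-z|\le2|1-z_iz|$. Hence $|f'|\le4+4\sum_i(1-z_i^2)$. Rescale $f$ so that $\|f\|_1=1$. By (2), $f(0)$ is now at least the claimed lower bound.

For $I\subset[N]$, let $\mathbf e_I=\mathbf 1_I/\sqrt{|I|}\in\mathbb R^N$. Let $G_d$ be independent standard Gaussian tensors of order $d=0,1,\dots$. For $r$-sets $I$ and $s$-sets $J$, define

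$$
\xi_I=\sum_d\sqrt{|f_d|}\,\langle G_d,\mathbf e_I^{\otimes d}\rangle,
\qquad
\zeta_J=\pm\sum_d\operatorname{sign}(f_d)\sqrt{|f_d|}\,\langle G_d,\mathbf e_J^{\otimes d}\rangle .
$$

These variables have unit variance, and $\mathrm{Cov}(\xi_I,\zeta_J)=\pm f(|I\cap J|/\sqrt{rs})$. This covariance is zero if $|I\cup J|\le n$. So the restriction of the two fields to any $n$ indices has the same law under both signs.

We encode the fields in records by additive secret sharing [1]. For each $I$, give every $i\in I$ a share in $\{\pm1\}$, uniformly at random subject to the product of the shares being $\operatorname{sign}\xi_I$. Do the same, separately, for each $J$ and $\operatorname{sign}\zeta_J$. Record $i$ consists of $i$ and all its shares. Let $P$ be uniform on these $N$ records, and let $\Pi_\pm$ be the law of $P$.

An incomplete set of shares is uniform and independent of everything else. Thus $n$ draws from $P$ have the same law under $\Pi_+$ and $\Pi_-$.

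Let $a$ return the product of the shares for $I$ when its input has $r$ distinct indices forming $I$, and zero otherwise. Define $b$ likewise. These functions do not depend on the fields, and both have mean zero. As $N\to\infty$, the indices of $r+s$ independent draws are distinct with probability tending to one. By (3), $\Lambda(\Pi_\pm)\to\pm\frac2\pi\arcsin f(0)$, which proves the lower bound.

Finally, if $r=s$ and $\ell=O(\sqrt n)$, then $z_i=1-i/r$ and the lower bound stays away from zero. If $r=n$, then $z_0^2=s/n$ and $\gamma^2=s/(n+1)$. ∎

In words, a large multiple of $\sqrt n$ spare units nearly determines how any statistic would behave on a whole new sample. With no spare units, the case $s=1$ shows that the return of a launch rule can be undetermined to order $n^{-1/2}$. That is the order of the winner's curse itself.

## 4 Extrapolation and Its Limits

### 4.1 Extrapolating from an Interval

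With finitely many experiments, we see the overlap curve with noise on an interval $[x,1]$ and want its value at zero. For $x\in(0,1)$, define

$$
\omega(x)=\frac2\pi\arcsin\frac{1-x}{1+x}.
$$

**Lemma 2.** *Let $x,\varepsilon\in(0,1)$ and $\omega=\omega(x)$.*

(i) *There is a signed measure $\mu$ on $[x,1]$ with $\|\mu\|\le\varepsilon^{\omega-1}$ such that every real polynomial $f$ satisfies*

$$
\Big|f(0)-\int f\,d\mu\Big|\le\varepsilon^\omega\max_{|z|\le1}|f(z)|.
$$

(ii) *There is a real power series $f$ with $\|f\|_1\le1$, $f(1)=0$, $|f|\le\varepsilon$ on $[x,1]$, and*

$$
f(0)\ge\frac{c\,\varepsilon^\omega}{1+\omega\log(1/\varepsilon)}.
$$

*Proof.* Put $h=(1-x)/(1+x)$.

(i) The map $z\mapsto\big((\frac{1-z}{1+z})^2-h^2\big)^{1/2}$ takes the disc slit along $[x,1)$ conformally onto the right half-plane. It sends the slit to $[-ih,ih]$ and the origin to $\sqrt{1-h^2}$. The harmonic measure of the slit from the origin is therefore $\omega$.

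Let $m_f$ and $M_f$ be the maxima of $|f|$ on $[x,1]$ and on the disc. The two-constants theorem [18], which expresses the subharmonicity of $\log|f|$, gives

$$
|f(0)|\le m_f^\omega M_f^{1-\omega}\le\varepsilon^{\omega-1}m_f+\varepsilon^\omega M_f.
$$

By the Hahn–Banach theorem, evaluation at zero is a sum of two linear functionals, bounded respectively by the two terms on the right. The first is integration against a measure $\mu$ on $[x,1]$.

(ii) Let $\kappa=\frac2\pi\log(1/\varepsilon)$. For $\operatorname{Re}y>0$, write $y=\cos\theta$ with $|\operatorname{Re}\theta|<\pi/2$, and set $g(y)=\varepsilon\cosh(\kappa\theta)$. Since $\cosh$ is even, $g$ is well defined and analytic. We have $|g|\le1$ throughout, $|g|\le\varepsilon$ on $[1,\infty)$, and $g(h)\ge\varepsilon^\omega/2$.

Moreover, $|g'(y)|=\varepsilon\kappa|\sinh\kappa\theta|/|\sin\theta|\le2\kappa$. If $|\operatorname{Re}\theta|\ge\pi/4$, this follows from $|\sin\theta|\ge2^{-1/2}$ and $|\sinh\kappa\theta|\le1/\varepsilon$. Otherwise $|\sin\theta|\ge2|\theta|/\pi$ and $|\sinh\kappa\theta|\le\kappa|\theta|e^{\kappa\pi/4}$, so $|g'|\le\frac\pi2\kappa^2e^{-\kappa\pi/4}\le\kappa$.

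The function $(1-z)^2g\big(h\frac{1+z}{1-z}\big)$ therefore has derivative bounded by $4+4\kappa h\le4+4\omega\log(1/\varepsilon)$. Divide it by $9+8\omega\log(1/\varepsilon)$ and apply (2). ∎

### 4.2 Hard Instances for Rerun Estimators

Let $r=s$, $x\in(0,1)$ and $\eta\in[0,1)$. Set $\varepsilon=c_0/(Q^2\sqrt K)$ for a small absolute constant $c_0$, and take $f$ from Lemma 2(ii). Write $f=f_+-f_-$, separating the positive and negative coefficients. Then $f_+(1)=f_-(1)\le1/2$.

Let $\mathcal O=[M]\times[N]\times\{\pm1\}$. We call the three coordinates of a record $(j,i,\sigma)$ its type, index and sign. For each type $j$, independently draw uniform hidden signs $\nu_{j1},\dots,\nu_{jN}$ and a centered Gaussian field $\xi_j$ on the $r$-subsets of $[N]$. Under hypothesis $\pm$, the field has covariance

$$
\Gamma_\pm(I,I')=f_\pm\big(|I\cap I'|/r\big)+\big(1-f_\pm(1)\big)\mathbf 1\{I=I'\}.
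$$

The first term is positive semidefinite because $(|I\cap I'|/r)^d=\langle\mathbf e_I^{\otimes d},\mathbf e_{I'}^{\otimes d}\rangle$. So $\Gamma_\pm$ has unit diagonal and eigenvalues at least $1/2$.

Let $\Pi$ be uniform on the $M$ pairs given by

$$
P_j(j,i,\sigma)=\frac{1+\eta\sigma\nu_{ji}}{2N},\qquad R_j(j,i,\sigma)=\frac1{2N}.
$$

On an input with a common type $j$ and distinct indices forming $I$, let

$$
a=b=\mathbf 1\Big\{\sum_{i\in I}\sigma_i\nu_{ji}\ge r\eta-2\sqrt r\Big\}\cdot\operatorname{sign}\xi_j(I).
$$

On all other inputs, let $a=b=0$. We call the indicator the *gate*.

Let $\mathcal E$ be the event that the $K$ experiments have distinct types and that each has $n$ distinct observed indices. Call an input *close* if it contains at least $(n+xr)/2$ of its experiment's observed indices. Two close inputs for the same experiment share at least $xr$ indices.

**Lemma 3.** *Let $M,N$ be large enough in terms of $K,n,Q,x$. Consider a $Q$-rerun estimator such that, under each hypothesis and given $\mathcal E$, the probability of receiving a nonzero answer on an input that is not close is at most $1/10$. Then its worst-case RMSE is at least $c\,\varepsilon^\omega/(1+\omega\log(1/\varepsilon))$, where $\omega=\omega(x)$.*

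*Proof.* We first separate the targets. The $\tau_a(P_j)$ are i.i.d. across types, bounded, and centered. On distinct indices, the products $\sigma_i\nu_{ji}$ are i.i.d. with mean $\eta$. By Chebyshev's inequality, the gate opens with some probability $q\ge3/4$. By (3), as $N\to\infty$,

$$
E\,\tau_a(P_j)^2\to q^2\tfrac2\pi\arcsin f_\pm(0).
$$

The limit exceeds $f(0)/3$ under $+$ and is zero under $-$. For large $N$ and $M$, with probability at least $9/10$, we thus have $\Lambda\ge f(0)/4$ under $+$ and $\Lambda\le f(0)/8$ under $-$. We may also assume $\Pr(\mathcal E)\ge9/10$.

We next compare what the estimator sees. Replace the answer by zero on every input that is not close. Condition on the records, the hidden signs and the estimator's randomness. These are independent of the fields and have the same law under both hypotheses. On $\mathcal E$, the answers can be simulated by reading at most $Q$ adaptively chosen values of each of $K$ independent fields. On the sets that are read, $|\Gamma_+-\Gamma_-|\le\varepsilon$.

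Consider one new reading. Let $X$ be the vector of earlier readings from the same field, and let $\Sigma_\pm$ be the corresponding submatrices of $\Gamma_\pm$. The new reading has conditional law $\mathcal N(\theta_\pm^\top X,v_\pm)$, where $v_\pm\in[1/2,1]$ and $|\theta_\pm|^2\le2\theta_\pm^\top\Sigma_\pm\theta_\pm\le2$.

Each $v_\pm$ is a minimal residual variance, so $|v_+-v_-|\le3Q\varepsilon$. Subtracting the normal equations gives $|\Sigma_+(\theta_+-\theta_-)|\le3Q\varepsilon$, and hence

$$
\big((\theta_+-\theta_-)^\top X\big)^2\le18\,Q^2\varepsilon^2\,X^\top\Sigma_+^{-1}X .
$$

The last quadratic form is a sum of at most $Q$ squared standardized innovations. Its expectation under $+$ is at most $Q$, even with adaptive choices. By the chain rule, the total Kullback–Leibler divergence is at most $CKQ^4\varepsilon^2=Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/10$.

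Restoring the original answers and the complement of $\mathcal E$ raises this bound to at most $1/2$. The test that compares $\widehat\Lambda$ with $3f(0)/16$ therefore has error probabilities summing to at least $1/2$. Under one of the hypotheses, $|\widehat\Lambda-\Lambda|\ge f(0)/16$ with probability at least $3/20$. Lemma 2(ii) completes the proof. ∎

## 5 Estimating Covariances of Arbitrary Statistics

### 5.1 Estimating Covariances by Overlapping Samples

We begin without Assumption 1 and without reference records.

**Theorem 2.** *Let $K\to\infty$ with $r=s$, $r/n\to p\in(1/2,1)$, $n/\log K\to\infty$, and $4\le Q=K^{o(1)}$. The minimax risk of $Q$-rerun estimators is*

$$
K^{-\alpha(p)+o(1)},\qquad \alpha(p)=\frac1\pi\arcsin\frac{1-p}{3p-1}.
$$

*Proof.* Note that $\alpha(p)=\omega(2-1/p)/2$.

For the upper bound, fix $x\in(2-1/p,1)$. For $\rho\in[x,1]$, run the design of Lemma 1(ii) and output $ab$. If the design needs more than $n$ records, output zero. It needs $r+\mathrm{Binomial}(r,1-\rho)$ records, and $p(2-x)<1$. By Hoeffding's inequality, the chance of running out is exponentially small in $n$, and hence $o(K^{-1/2})$.

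Take $\mu$ from Lemma 2(i) with $\varepsilon=K^{-1/2}$. By (1) and Lemma 1(ii), the $\mu$-estimator of $\psi$ has RMSE at most $3K^{-\omega(x)/2}$ for large $K$. Let $x$ decrease to $2-1/p$.

For the lower bound, apply Lemma 3 with $\eta=0$ and $x=2-n/r$. Every input with a nonzero answer has $r$ distinct observed indices and is therefore close. Here $\varepsilon=K^{-1/2+o(1)}$ and $\omega(x)\to2\alpha(p)$. ∎

The exponent falls from $1/2$ at the split-half point to $1/6$ at $p=3/5$, and tends to zero as $p\to1$.

### 5.2 Estimating Covariances by Diluting Experiments

Under Assumption 1, we can fill part of an input with reference records and then extrapolate to an input that contains none. This works even for statistics that read more records than any experiment has.

**Theorem 3.** *Suppose Assumption 1 holds.*

(i) *Let $F$ be a statistic of $m=\lambda n\ge n$ records. Suppose $EF^2\le1$ whenever each record is drawn independently from either $P$ or $R$, for $\Pi$-almost every $(P,R)$. For every integer $D$ with $\lambda B^2\le D\le n$, there is an estimator of $E_\Pi\tau_F(P)$ that evaluates $F$ once per experiment and has RMSE at most*

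$$
(4e\lambda)^D\Big\{K^{-1/2}+\big(e\lambda B^2/D\big)^{D/2}\Big\}.
$$

*In particular, if $\lambda$ is fixed, $n\ge L$ and $B^2=o(L)$, an RMSE of $K^{-1/2+o(1)}$ is attainable.*

(ii) *If $CL\le B^2\le n$, there is a $\{0,1\}$-valued statistic $F$ of $2n$ records for which every estimator of $E_\Pi\tau_F(P)$ has worst-case RMSE at least $1/4$. This holds even for estimators that know $F$.*

*Proof.* (i) Fill a uniformly random set of $i$ positions with reference records, and the rest with records from $P$. Let $\Phi(i)$ be the mean of $F$, so the target is $\Phi(0)$. With $h=dR/dP-1$, the input has density

$$
\sum_{U\subset[m]}\frac{\binom i{|U|}}{\binom m{|U|}}\prod_{j\in U}h(O_j)
$$

relative to $P^{\otimes m}$. The terms are orthogonal. The sum of those with $|U|>D$ has squared norm at most

$$
\sum_{d>D}\binom md\Big(\frac{B^2}n\Big)^d\le\sum_{d>D}\frac{(\lambda B^2)^d}{d!}\le\Big(\frac{e\lambda B^2}D\Big)^D.
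$$

By Cauchy–Schwarz, $\Phi$ is within $(e\lambda B^2/D)^{D/2}$ of a polynomial of degree at most $D$, uniformly on $\{0,\dots,m\}$. The two agree at zero.

The designs $i_j=m-j\lfloor n/D\rfloor$, for $j=0,\dots,D$, need at most $n$ records from the experiment. Let $\mu$ put on them the Lagrange weights for evaluation at zero. Since $\lfloor n/D\rfloor\ge n/(2D)$,

$$
\|\mu\|\le\sum_{j=0}^D\frac{(2\lambda D)^D}{j!\,(D-j)!}\le(4e\lambda)^D.
$$

The bound now follows from (1).

For the last claim, fix $\gamma\in(0,1)$ and take $D=\lceil\gamma L\rceil$. Eventually $e\lambda B^2/D\le e^{-1/\gamma}$, and the RMSE is then at most $8e\lambda K^{-1/2+\gamma\log(4e\lambda)}$. Let $\gamma$ decrease to zero.

(ii) We use a soft-covering argument in the manner of [23]. Put $\eta=B/(4\sqrt n)\le1/4$, $v=n\eta^2$, and $M=\lceil e^{0.75v}\rceil$. Let $R$ be uniform on $\{\pm1\}^M$. Let $P_j$ differ from $R$ only in that coordinate $j$ has mean $\eta$. Then $\chi^2(R\|P_j)=\eta^2/(1-\eta^2)\le B^2/n$. We compare the population in which $P=R$ with the one in which $P=P_j$ for a uniform $j$.

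Let $T_j$ be the sum of coordinate $j$ over $n$ records. The likelihood ratio of $P_j^{\otimes n}$ is

$$
W_j=(1-\eta^2)^{n/2}\exp(T_j\operatorname{artanh}\eta).
$$

It is at most $e^{0.7v}$ on the event $T_j\le1.1n\eta$. By Hoeffding's inequality, this event fails with $P_j$-probability at most $e^{-v/200}$. The $W_j$ are independent under $R$, so truncating each to this event gives

$$
E_R\Big|\frac1M\sum_jW_j-1\Big|\le\sqrt{e^{0.7v}/M}+2e^{-v/200}\le3e^{-v/200}.
$$

The laws of all $K$ experiments are thus within $3Ke^{-v/200}$ in total variation. Reference records have the same law in both populations.

Let $F$ indicate that some coordinate sum over $2n$ records is at least $1.8n\eta$. Its mean is at least $1-e^{-v/100}$ under $P_j$, and at most $Me^{-0.81v}$ under $R$. For $C$ large, the targets differ by at least $0.9$ and the total variation distance is at most $0.1$. Le Cam's two-point bound finishes the proof. ∎

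Taking $F=a\otimes b$ and $\lambda=2$ gives the rate $K^{-1/2+o(1)}$ for the covariance of full-size statistics when $n\ge L$ and $B^2=o(L)$. The exponent is optimal for all estimators.

Under the same conditions, dilution also removes the winner's curse. Suppose $|Y|\le1$ and $R$ is the A/A law. Let $F$ be the launch indicator on $n$ records, times $\sqrt n$ times the mean of $2(2A-1)Y$ on another $n$. Then $EF^2\le4+4B^2$. So the return of any full-size rule, multiplied by $\sqrt n$, can be estimated at rate $K^{-1/2+o(1)}$.

### 5.3 Estimating Covariances by Overlapping and Diluting

Theorem 3(ii) shows that going beyond $B$ of order $\sqrt L$ must exploit the product form of $a\otimes b$. We do so by diluting only slightly. Replacing a fraction of order $\sqrt L/B$ of the records can still be undone accurately. It also frees enough records to trace the overlap curve on an interval of about that length.

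**Theorem 4.** *Suppose Assumption 1 holds, $r=s=n$, and $n\ge\max\{B^2,L\}$.*

(i) *There is a $4$-rerun estimator of $\Lambda$ whose RMSE, for all $a$, $b$ and $\Pi$, is at most*

$$
C\exp\big(-c\min\{L,\ L^{3/2}/B\}\big).
$$

(ii) *For every $Q\ge1$, the minimax risk of $Q$-rerun estimators is at least*

$$
c\max\Big\{K^{-1/2},\ \exp\Big(-C\,\frac{\sqrt{Q+L}}{B}\,\log(KQ)\Big)\Big\}.
$$

*Consequently, when $4\le Q=O(\log K)$, the exponents in the two bounds match up to constants, and the minimax risk tends to zero as $K\to\infty$ if and only if $B=o(\log^{3/2}K)$.*

*Proof of (i).* Put $c_1=1/2560$ and $\delta=c_1\min\{1,\sqrt L/B\}$. The condition on $n$ gives $n\delta\ge c_1L$.

*The design.* For $w,\rho\in[0,1]$, run the design of Lemma 1(ii) with records from $P_w=P+w(R-P)$. That is, each record needed is a fresh reference record with probability $w$, and otherwise the next unused record of the experiment. Output $ab$, or zero if the experiment's records run out. Let $\Phi(w,\rho)$ be the mean output with an unlimited supply of records. Then $\Phi(0,0)=\psi$.

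We use only $w\in[4\delta,8\delta]$ and $\rho\in[1-\delta,1]$. Let $1+Z_i$ be the number of the experiment's records used at position $i$. The $Z_i\in\{-1,0,1\}$ are independent, with $\Pr(Z_i=1)\le\delta$ and $\Pr(Z_i=-1)\ge\rho w\ge3\delta$. Hence $E\,2^{Z_i}\le1-\delta/2$, and the chance of running out is at most

$$
e^{-n\delta/2}\le K^{-c_1/2}. \tag{4}
$$

*Removing the dilution.* For complex $w$, the measure $P_w$ has total variation at most $(1+|w|^2B^2/n)^{1/2}$, by Cauchy–Schwarz. The two records at one position have joint measure $\rho\,\mathrm{diag}(P_w)+(1-\rho)P_w\otimes P_w$. For $\rho\in[0,1]$, its total variation is at most $1+|w|^2B^2/n$. So $\Phi(\cdot,\rho)$ is a polynomial with

$$
|\Phi(w,\rho)|\le\exp(B^2|w|^2)\qquad(w\in\mathbb C).
$$

Apply Lemma 2(i) to $z\mapsto\Phi(8\delta z,\rho)$, with $x=1/2$ and $\varepsilon=K^{-c_1/4}$. Since $\omega(1/2)>1/5$, we obtain one measure $\mu_1$ on $[4\delta,8\delta]$, with $\|\mu_1\|\le K^{c_1/4}$, such that for every $\rho\in[0,1]$,

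$$
\Big|\Phi(0,\rho)-\int\Phi(w,\rho)\,\mu_1(dw)\Big|\le K^{-c_1/20+64c_1^2}=K^{-c_1/40}=:\varepsilon_2. \tag{5}
$$

*Removing the overlap.* By Lemma 1(ii), $\Phi(0,\cdot)$ is bounded by one on the unit disc. Apply Lemma 2(i) with $x=1-\delta$ and $\varepsilon=\varepsilon_2$, and write $\omega=\omega(1-\delta)\ge\delta/\pi$. We obtain a measure $\mu_2$ on $[1-\delta,1]$ with $\|\mu_2\|\le\varepsilon_2^{\omega-1}$ and

$$
\Big|\psi-\int\Phi(0,\rho)\,\mu_2(d\rho)\Big|\le\varepsilon_2^\omega.
$$

By (1), (4) and (5), the $(\mu_1\otimes\mu_2)$-estimator of $\psi$ has RMSE at most

$$
\varepsilon_2^\omega+\varepsilon_2^{\omega-1}\Big\{\varepsilon_2+K^{c_1/4}\big(K^{-c_1/2}+K^{-1/2}\big)\Big\}
\le4\varepsilon_2^\omega\le4\exp\Big(-\frac{c_1\delta L}{40\pi}\Big).
$$

It makes two evaluations per experiment, and estimating the product of the means takes two more.

*Proof of (ii).* The bound $cK^{-1/2}$ is from Section 2.3. Put $\delta=C_1\sqrt{Q+L}/B$, with $C_1$ a large constant. If $\delta\ge1/2$, the second term in the maximum is below the first for $C$ large enough. So assume $\delta<1/2$.

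Use the instances of Section 4.2 with $r=n$, $x=1-2\delta$ and $\eta=B/\sqrt{2n}$. Assumption 1 holds because $\chi^2(R_j\|P_j)=\eta^2/(1-\eta^2)\le B^2/n$. An input is close when it contains at least $(1-\delta)n$ observed indices.

We verify the hypothesis of Lemma 3 by counting transcripts, as in adaptive data analysis [5]. Fix an experiment, of type $j$. On $\mathcal E$, condition on all records, all Gaussian fields, the estimator's randomness, and the hidden signs of the other types. Reference draws are independent of the hidden signs, so we count them as part of the estimator's randomness.

Each input submitted for this experiment is now determined by the earlier outcomes of its gate. There are therefore at most $2^Q$ possible inputs.

Under this conditioning, the $\nu_{ji}$ are independent. They have mean $\pm\eta$ at observed indices and mean zero elsewhere. For a fixed input with distinct indices that is not close, the sum in the gate thus has mean at most $(1-\delta)n\eta$. By Hoeffding's inequality and a union bound over inputs and experiments, the probability that any such input opens its gate is at most

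$$
K\,2^Q\exp\Big(-\tfrac12\big(\delta B/\sqrt2-2\big)^2\Big).
$$

This is below $1/10$ for $C_1$ large, so Lemma 3 applies.

Finally, $\omega(x)\le2\delta$ and $\log(1/\varepsilon)\le C\log(KQ)$. The risk is therefore at least $c\,\varepsilon^{2\omega}\ge c\exp(-C\delta\log(KQ))$. ∎

In words, for $\log^{1/2}K\ll B\ll\log^{3/2}K$, no estimator can evaluate every bounded statistic of two replications. Yet the covariance of any bounded statistic of one replication with any bounded statistic of the other can be estimated consistently, uniformly over record spaces.

## 6 Conclusion

Sampling noise can be removed from the covariance of arbitrary bounded statistics. Without assumptions, identification requires many more than $\sqrt n$ spare units, and estimation with few reruns slows down quickly past the split-half point. For weak experiments with reference units, no spare units are needed. The small signal-to-noise ratio that biases the naive covariance is also what allows the correction.

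The results have three limitations. Assumption 1 concerns everything in the record that the statistics read, so it fails if an outcome reveals the arm. The constants in Theorem 4 are not optimized, and that theorem locates a boundary without giving useful numerical guarantees at realistic $K$. Finally, the lower bounds in Theorems 2 and 4 restrict the number of reruns, whereas those in Theorems 1 and 3 apply to all estimators. We do not know the minimax rates in the settings of Theorems 2 and 4 when the statistics can be inspected or rerun without limit.

## References

[1] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

[2] Y. Bengio and Y. Grandvalet. No unbiased estimator of the variance of K-fold cross-validation. *Journal of Machine Learning Research* 5, 2004.

[3] A. Bibaut, W. Chou, S. Ejdemyr and N. Kallus. Learning the covariance of treatment effects across many weak experiments. *KDD*, 2024. arXiv:2402.17637.

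[4] A. Bibaut, N. Kallus and A. Lal. Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140, 2024.

[5] A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

[6] P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society* 79, 1999.

[7] J. Chen, L. Lei, T. Sudijono, L. Sun and T. Xie. Compound selection decisions: An almost SURE approach. arXiv:2511.11862, 2025.

[8] W. Chou, C. Gray, N. Kallus, A. Bibaut and S. Ejdemyr. Evaluating decision rules across many weak experiments. *KDD*, 2025. arXiv:2502.08763.

[9] D. Coey and T. Cunningham. Improving treatment effect estimators through experiment splitting. *The Web Conference*, 2019.

[10] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89, 1994.

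[11] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics* 9, 1981.

[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 1948.

[13] B. Koch, W. Chou, A. Bibaut and N. Kallus. Policy learning with weak signals. arXiv:2610.10167, 2026.

[14] Z. Li, D. Ting, I. Gorbachev, E. Emamjomeh-Zadeh and H. Nassif. Estimating the true effect size distribution with SIMEX. arXiv:2608.23612, 2026.

[15] Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

[16] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 1994. (For $r=s$, the polynomial $p$ in Theorem 1 approximates the negated OR function, whose $\sqrt r$ degree threshold is due to this paper.)

[17] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

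[18] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[19] J. Shao and C. F. J. Wu. A general theory for jackknife variance estimation. *Annals of Statistics* 17, 1989.

[20] L. Sigerson, T. Cunningham, W. Chou et al. Evaluating for the long term: Learnings from industry. arXiv:2608.08043, 2026.

[21] L. van der Laan, N. Kallus and A. Bibaut. Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729, 2025.

[22] Q. Wang and B. Lindsay. Variance estimation of a general U-statistic with application to cross-validation. *Statistica Sinica* 24, 2014.

[23] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21, 1975.
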